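\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,algorithm,geometry}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[A comparison theorem for restarted acceleration]{A comparison theorem for restarted Gearhart-Koshy accelerated Kaczmarz methods and restarted GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

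\begin{abstract}
A Gearhart-Koshy step is at least as good as a Kaczmarz epoch taken from the same point. It does not follow that the accelerated sequence keeps up with the plain one, because the powers of the epoch operator can decay much faster than its norm suggests. We prove such a comparison for consistent tensor linear systems, when the slices are visited in a fixed order and all stored directions are discarded at arbitrary restart times. From every starting point and for every $j<k/2$, the squared error removed by $k$ accelerated epochs is at least $(1-2j/k)/35$ times that removed by $j$ plain epochs. If $N$ plain epochs halve every error, then $O(N\log(1/\varepsilon))$ accelerated epochs reduce every error by the factor $\varepsilon\le1/2$, with an absolute constant. In contrast, bounds that multiply the worst-case factors of cycles of length $\tau\le N/2$ cannot in general certify fewer than order $N^2/\tau$ epochs. Both comparisons hold for restarted GMRES applied to $I-T$, where $T$ is any contraction of a real Hilbert space without nonzero fixed vectors. Examples show that the order $N$ and the threshold $k/2$ are optimal.
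\end{abstract}

\maketitle

\section{Introduction}

We study iterative methods for a consistent tensor linear system
\begin{equation}\label{system}
\cA\ast\cX=\cB,\qquad \cA\in\RR^{m\times\ell\times n},\quad \cB\in\RR^{m\times p\times n},
\end{equation}
where $\ast$ is the $t$-product \cite{KM}. An epoch of the tensor Kaczmarz (TK) method \cite{MM} projects the iterate successively onto the solution sets of the $m$ horizontal slices. Generalized Gearhart-Koshy acceleration \cite{GK,Tam,Rie} follows each epoch by an exact minimization of the error over an affine space spanned by the result and by some earlier iterates.

Wang, Sun, Han and Xie \cite{WSHX} proved that the accelerated method, called TKGK, converges linearly. If $T$ is the operator by which one epoch acts on the error, their convergence factor is at most $\|T\|^2$, which is the standard bound for TK. This compares two upper bounds, and it leaves open how the two methods compare. Since $T$ is in general not normal, $\|T\|$ can be arbitrarily close to $1$ while a moderate power of $T$ vanishes. The plain method then spends many epochs moving the error, with almost no decrease in norm, into directions where it is removed. A method that minimizes the error at every step has no evident reason to complete this motion. Indeed, the accelerated iterates are known to fall behind the plain ones in some examples \cite[Example 3.24]{BDHP}.

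Unlimited memory removes the difficulty, because the method is then optimal over a Krylov space \cite{HR}. The question is whether a method with bounded memory can offer a comparable guarantee. We show that it can, for every size of the memory, if the memory is limited by restarting.

\subsection{Our contribution}
We work in exact real arithmetic and obtain the following results.
\begin{itemize}
\item[1.] For a fixed order of the slices and arbitrary restart times, we compare restarted TKGK with the actual TK sequence. From the same starting point, $k$ accelerated epochs remove at least a fixed fraction of the squared error removed by $\lfloor k/4\rfloor$ plain epochs. Moreover, the squared error decays like $\exp(-k/(68N))$ or faster, where $N$ is the number of plain epochs needed to halve every error. The constants depend neither on the system nor on the restart times; see Theorem~\ref{thm-main}.
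\item[2.] We derive these facts from two theorems on restarted GMRES for injective real operators satisfying $\ip{Cv}{v}\ge\nu\|Cv\|^2$ with $\nu>0$. The first compares $k$ iterations with the flow $\exp(-tC)$ up to time $\nu k$. The second is a version of the field-of-values bound in which the least eigenvalue of the symmetric part of $C$ is replaced by the reciprocal norm of a Lyapunov solution; see Section~\ref{sec-gmres}.
\item[3.] We show that no product of worst-case factors for single cycles can give these results, and that the order $N$ is optimal. We also show that the comparison from a common starting point cannot be extended beyond $k/2$ plain epochs, or from the error removed to the error remaining; see Section~\ref{sec-sharp}.
\end{itemize}
The restarted method coincides with TKGK when the truncation parameter is $1$ or $\infty$. For intermediate values, \cite{Rie,WSHX} discard one direction at a time. Theorem~\ref{thm-main} does not apply to such sliding windows.

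\subsection{Related work}
Bauschke, Deutsch, Hundal and Park \cite{BDHP} proved that the Gearhart-Koshy line search is at least as fast as the plain method for a symmetric product of projections, and showed that this fails for general products. Rieger \cite{Rie} introduced the search over several iterates. Hegland and Rieger \cite{HR} identified its full-memory version as a minimal error Krylov method, and observed that rounding errors eventually force it to restart. The tensor formulation and the Gram-Schmidt recursion used below are those of \cite{WSHX}.

The classical guarantee for restarted GMRES \cite{SS} is the bound of Eisenstat, Elman and Schultz \cite{EES}. It was sharpened by Starke \cite{Sta}, by Eiermann and Ernst \cite{EE}, and by Beckermann, Goreinov and Tyrtyshnikov \cite{BGT}. These estimates, and those based on ideal GMRES \cite{GT,TLF}, bound each cycle uniformly over its starting vector. They are therefore subject to the obstruction in Proposition~\ref{prop-sharp}(a). Embree \cite{Emb2} uses a Lyapunov equation to define an inner product in which a field-of-values bound applies. The constant lost in changing the inner product is then paid again at every restart. Our estimates lose a constant only once.

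Interactions between cycles are understood better for normal or Hermitian matrices \cite{VL1,CST}, and for special classes when the restart length is one \cite{He}. For general matrices, a longer cycle can be worse than a shorter one \cite{Emb1}, and the first cycles can follow any decreasing convergence curve \cite{VL2}. Comparisons with the fixed-point iteration for other limited-memory methods appear in \cite{DS,LZ}. We know of no earlier bound that compares restarted GMRES, for all restart lengths, with the decay of the powers of a general contraction.

Two ingredients of our proof are known. The zeros of a GMRES polynomial are harmonic Ritz values \cite{GR}, which underlies the trace formula in Lemma~\ref{lem-cycle}. Adding an auxiliary quadratic form to a norm that decreases too slowly is the basic device of hypocoercivity \cite{Vil}. The new step is to show that the error made by a whole cycle in following such a form is bounded by a constant times the decrease of the squared norm.

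\subsection{Organization}
Section~\ref{sec-prelim} recalls the TK method. Section~\ref{sec-restart} presents the restarted method and the comparison theorem, and Section~\ref{sec-gmres} states the underlying results for GMRES. Section~\ref{sec-sharp} treats sharpness and Section~\ref{sec-end} concludes. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec-prelim}

\subsection{Basic notation}
All spaces are real. Tensors are denoted by calligraphic letters and carry the Frobenius inner product. For a linear operator $G$, we write $G^*$ for its adjoint and $\|G\|$ for its operator norm. In finite dimensions, $\tr G$ is its trace and $\|G\|_F$ its Frobenius norm. A contraction is an operator of norm at most $1$.

\subsection{The tensor Kaczmarz method}
The $t$-product is $\cA\ast\cX=\operatorname{fold}(\operatorname{bcirc}(\cA)\operatorname{unfold}(\cX))$; see \cite{KM,WSHX} for this notation and for $\cA^\top$ and $\cA^\dagger$. We need only the facts listed here. The map
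\[
\cP_i(\cX)=\cX-\cA_{i::}^\dagger\ast(\cA_{i::}\ast\cX-\cB_{i::})
\]
is the orthogonal projection onto the solution set of the $i$-th slice. For a permutation $\pi$, one epoch is the map $\cP_\pi=\cP_{\pi_m}\circ\cdots\circ\cP_{\pi_1}$. We write $\|r_\pi(\cX)\|^2$ for the sum of the squared lengths of its $m$ projection steps. If $n=p=1$, this is the ordinary Kaczmarz method.

The incremental strategy (IS) uses the identity permutation in all epochs. Shuffle-once (SO) draws one permutation and keeps it. Random reshuffling (RR) draws an independent uniform permutation in each epoch. Except in Remark~\ref{rem-rr}, we use IS or SO, so $\pi$ is fixed.

Let $\cX_*$ be the solution of \eqref{system} nearest to the initial tensor $\cX^0$, and let $\HH$ be the range of multiplication by $\cA^\top$. All iterates lie in $\cX_*+\HH$. There is a linear operator $T$ on $\HH$ such that
\[
\cP_\pi(\cX_*+e)=\cX_*+Te\qquad(e\in\HH),
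\]
and $\rho_\pi:=\|T\|^2<1$ by \cite[Theorem 2.1]{WSHX}. With $e_0=\cX^0-\cX_*$, the error of TK after $j$ epochs is $T^je_0$. We measure the speed of TK by its \emph{halving time}
\[
N:=\min\{j\ge1:\ \|T^j\|\le 1/2\}.
\]

\section{Tensor Kaczmarz with restarted Gearhart-Koshy acceleration}\label{sec-restart}

Let $0=k_0<k_1<\cdots$ be a finite or infinite sequence of restart times. They may be chosen during the run. The epochs between consecutive restarts form a \emph{cycle}. If $k_i$ is the last restart time not exceeding $k$, we set
\begin{equation}\label{search}
\cX^{k+1}=\arg\min\bigl\{\|\cX-\cX_*\|:\ \cX\in\aff\{\cX^{k_i},\dots,\cX^k,\cP_\pi(\cX^k)\}\bigr\}.
\end{equation}
Each cycle is a run of TKGK with unlimited memory. By \cite[Lemma 3.2 and Theorem 4.2]{WSHX}, Algorithm~\ref{alg} computes \eqref{search} without knowing $\cX_*$. If the cycles have length at most $\tau$, its storage and work per epoch do not exceed those of TKGK with truncation parameter $\tau$.

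\begin{algorithm}[ht]
\caption{Restarted TKGK}\label{alg}
\textbf{Input:} $\cA$, $\cB$, $\cX^0$, a permutation $\pi$, and the restart times. Set $k=j=0$.
\begin{enumerate}
\item[1:] Compute $\cD_k=\cP_\pi(\cX^k)-\cX^k$. If $\cD_k=0$, stop.
\item[2:] Compute $\gamma_k=\frac12(\|r_\pi(\cX^k)\|^2+\|\cD_k\|^2)$ and
$\displaystyle\cU_k=\cD_k-\sum_{i=j}^{k-1}\frac{\ip{\cU_i}{\cD_k}}{\|\cU_i\|^2}\,\cU_i$.
\item[3:] Set $\cX^{k+1}=\cX^k+\gamma_k\,\cU_k/\|\cU_k\|^2$ and increase $k$ by one.
\item[4:] If $k$ is a restart time, set $j=k$ and discard all $\cU_i$. Return to Step 1.
\end{enumerate}
\end{algorithm}

Put $e_k=\cX^k-\cX_*$, with $e_k=0$ after termination, and let $C=I-T$. The next lemma is due to Hegland and Rieger \cite{HR}. We include its short proof in the Appendix.

\begin{lemma}\label{lem-krylov}
For $k\ge1$, let $k_i$ be the last restart time less than $k$. Then
\begin{equation}\label{gmres}
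e_k\ \text{is the element of least norm in}\ \ e_{k_i}+\spn\{Ce_{k_i},C^2e_{k_i},\dots,C^{k-k_i}e_{k_i}\}.
\end{equation}
\end{lemma}

\subsection{Convergence analysis}

\begin{theorem}\label{thm-main}
Suppose that \eqref{system} is consistent and that the IS or SO strategy is used. For every initial tensor, every choice of restart times and every $k\ge1$, the errors of Algorithm~\ref{alg} have the following properties.
\begin{itemize}
\item[(a)] For every integer $j$ with $0\le j<k/2$,
\begin{equation}\label{progress}
\|e_0\|^2-\|e_k\|^2\ \ge\ \frac1{35}\Bigl(1-\frac{2j}{k}\Bigr)\bigl(\|e_0\|^2-\|T^je_0\|^2\bigr).
\end{equation}
\item[(b)] If $N$ is the halving time of TK, then
\begin{equation}\label{rate}
\|e_k\|^2\ \le\ \frac{25}{24}\exp\Bigl(-\frac{k}{68N}\Bigr)\|e_0\|^2 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The factor $\rho_\pi$ in \cite[Theorem 3.5]{WSHX} guarantees that the error is halved in order $1/(1-\rho_\pi)$ epochs. We always have $N\le\lceil 2\ln2/(1-\rho_\pi)\rceil$, so \eqref{rate} is never weaker by more than constants. If $T$ is normal, the two bounds have the same order. In the systems constructed for Proposition~\ref{prop-sharp}(a), $N$ is fixed while $\rho_\pi$ is arbitrarily close to $1$.
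\end{remark}

\begin{remark}\label{rem-rr}
For RR, the analogue of \eqref{rate} is elementary and holds for any rule of discarding directions. Suppose that $N$ plain RR epochs reduce every mean squared error by the factor $1/4$. The mean epoch operator $\bar T$ is self-adjoint, because reversal preserves the uniform distribution on permutations. By independence and Jensen's inequality, $\|\bar T^N\|\le1/2$. An accelerated step is at least as good as $e-\frac12Ce$, and
\[
\|e-\tfrac12Ce\|^2\le\|e\|^2-\tfrac12\ip{Ce}{e}
\]
by \eqref{half} below. Hence each epoch multiplies the mean squared error by at most $1-\frac12(1-2^{-1/N})\le1-1/(4N)$. A fixed order offers no such symmetry.
\end{remark}

\section{A comparison theorem for restarted GMRES}\label{sec-gmres}

Relation \eqref{gmres} defines the residuals of restarted GMRES for the operator $C$. From now on, $\HH$ is any real Hilbert space, $\{e_k\}$ is defined by \eqref{gmres} with arbitrary restart times, and we assume that
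\begin{equation}\label{hyp}
C\ \text{is bounded and injective},\qquad \ip{Cv}{v}\ge\nu\|Cv\|^2\quad(v\in\HH),\qquad \nu>0 .
\end{equation}
A real matrix satisfies \eqref{hyp} for some $\nu$ exactly when its symmetric part is positive definite. If $C=I-T$ for a contraction $T$, then
\begin{equation}\label{half}
2\ip{Cv}{v}=\|Cv\|^2+\|v\|^2-\|Tv\|^2\ge\|Cv\|^2,
\end{equation}
so we may take $\nu=1/2$ whenever $T$ has no nonzero fixed vector. Let $S_t=\exp(-tC)$ for $t\ge0$.

\begin{theorem}\label{thm-flow}
Assume \eqref{hyp}. For every $k\ge1$, with $h=\nu k$,
\[
\|e_0\|^2-\|e_k\|^2\ \ge\ \frac1{35h}\int_0^h\bigl(\|e_0\|^2-\|S_te_0\|^2\bigr)\,dt .
\]
\end{theorem}

\begin{theorem}\label{thm-lyap}
Assume \eqref{hyp} and $\int_0^\infty\|S_t\|^2dt<\infty$; the latter is automatic in finite dimensions. Let $Q=\int_0^\infty S_t^*S_t\,dt$, so that $C^*Q+QC=I$. If the first $k$ iterations consist of cycles of lengths $\tau_1,\dots,\tau_q$, the last of which may be incomplete, then
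\[
\|e_k\|^2\ \le\ \frac{25}{24}\prod_{i=1}^q\Bigl(1+\frac{\nu\tau_i}{25\|Q\|}\Bigr)^{-1}\|e_0\|^2 .
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $T$ be a contraction of $\HH$ without nonzero fixed vectors, and let $C=I-T$.
\begin{itemize}
\item[(a)] Inequality \eqref{progress} holds for $0\le j<k/2$.
\item[(b)] If $\|T^N\|\le1/2$, then \eqref{rate} holds.
\item[(c)] If $T^jv\to0$ for every $v\in\HH$, then $e_k\to0$ in norm.
\end{itemize}
\end{corollary}

GMRES is unchanged when $C$ is multiplied by a positive number. Hence the corollary also holds with $T$ replaced by $I-\omega C$, for every $\omega>0$ that makes this operator a contraction. The method need not know $\omega$.

\subsection{Comparison with the field-of-values bound}
Let $\mu=\inf_{\|v\|=1}\ip{Cv}{v}>0$. The bound of \cite{Sta,EE} is $\|e_k\|^2\le(1-\mu\nu)^k\|e_0\|^2$. Since $\|S_t\|\le\exp(-\mu t)$, we have $1/\|Q\|\ge2\mu$. For cycles with $\nu\tau_i\le\|Q\|$, Theorem~\ref{thm-lyap} therefore improves the exponent from order $\mu\nu$ to order $\nu/\|Q\|$.

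The improvement can be quadratic. Let $T$ be the shift on $\RR^N$, which sends each coordinate vector to the next and the last to zero. Then $C=I-T$ is the upwind difference matrix. Here $\mu=1-\cos(\pi/(N+1))$, so the field-of-values bound gives order $N^2$ iterations per halving. Since $T^N=0$, Corollary~\ref{cor} gives $O(N)$ for every restart length.

More generally, consider upwind transport with constant velocity on a $d$-dimensional grid with $L$ points per side. After scaling, $T$ is a convex combination of the $d$ coordinate shifts, so it is a contraction and $T^{dL}=0$. Restarted GMRES thus halves every residual in $O(dL)$ iterations, whatever the restart length.

\section{Sharpness}\label{sec-sharp}

All examples below are consistent matrix systems ($n=p=1$) with a unique solution, solved with the IS strategy. Their number of rows is not bounded.

\begin{prop}\label{prop-sharp}
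Let $\varepsilon>0$.
\begin{itemize}
\item[(a)] Let $\tau\ge1$, and let $N\ge2\tau$ be a multiple of $\tau$. There are a system with halving time $N$ and a starting point with $e_0\ne0$ such that, for all restart times,
\[
\|e_\tau\|\ge\Bigl(\cos\frac{\pi\tau}{2N}-\varepsilon\Bigr)\|e_0\|.
\]
\item[(b)] Let $1/2<\theta<1$. For all large $k$, there are a system and a starting point such that $T^{\lfloor\theta k\rfloor}e_0=0$, while restarting after every epoch gives $\|e_0\|^2-\|e_k\|^2<\varepsilon\|e_0\|^2$.
\item[(c)] Let $0<\eta<1/2$. For all large $L$, there are a system and a starting point such that $\|T^je_0\|\le2\eta\|e_0\|$ for $j\ge L\ln(1/\eta)$, while restarting after every epoch gives $\|e_k\|>\|e_0\|/3$ for all $k\le\eta^2L^2$.
\end{itemize}
\end{prop}

By (a), the worst-case factor of one cycle of length $\tau$ can be as poor as $1-O(\tau^2/N^2)$. Multiplying such factors certifies a halving only after order $N^2/\tau$ epochs, whereas Theorem~\ref{thm-main} gives $O(N)$. Thus, when $\tau$ is much smaller than $N$, these slow cycles cannot persist. Taking $\tau=N/2$ in (a) shows that order $N$ is necessary, even without restarts.

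Part (b) shows that the range $j<k/2$ in \eqref{progress} cannot be enlarged to $j\le\theta k$ with $\theta>1/2$, whatever the constant. Part (c) shows that the remaining errors from a common starting point admit no similar comparison. This is why \eqref{rate} involves the worst starting point of TK.

\section{Concluding remarks}\label{sec-end}

For a fixed order of the slices, restarted Gearhart-Koshy acceleration needs at most a constant multiple of the worst-case number of epochs that the plain method needs to halve the error. This holds for every memory size, and it extends to restarted GMRES for real contractions. The reason is that a cycle of length $\tau$ follows the flow $\exp(-tC)$ for a time of at least $\tau/2$, as measured by suitable quadratic forms, up to an error paid for by the progress of that cycle.

We have not optimized the constants $35$ and $68$. Our argument uses the full Krylov structure of a cycle and real coefficients, so it covers neither sliding windows nor GMRES in complex arithmetic. The effect of rounding errors and of inconsistent data is also left open.

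\section{Appendix. Proof of the main results}

\subsection{The structure of one cycle}
Assume \eqref{hyp}. Consider a cycle of length $\tau$ that starts at $e$. Let
\[
V=\spn\{Ce,\dots,C^\tau e\},
\]
let $s$ be the orthogonal projection of $e$ onto $V$, and let $f=e-s$ be the result of the cycle. Then $f\perp V$ and $\|e\|^2-\|f\|^2=\|s\|^2$. Since $C$ is injective, $C^{-1}$ is well defined on $V$. Define $G:V\to V$ by letting $Gv$ be the orthogonal projection of $C^{-1}v$ onto $V$, and set $\sigma=\tr G$.

\begin{lemma}\label{lem-cycle}
Suppose that $f\ne0$. Then $\sigma\ge\nu\tau$, and there is $b\in V$ such that the vectors
\[
y=Gb,\qquad x=f+y,\qquad z=\sigma f+Gs,\qquad w=Gs-\sigma y
\]
satisfy $Cx=b$, $Cz=s$, and
\begin{equation}\label{cycle-bounds}
\|G\|\,\|b\|\le3\|s\|,\qquad \|w\|\le\|G\|\,\|s\|,\qquad \ip{Cx}{x}\le\sigma\|b\|^2 .
\end{equation}
In particular, $\|y\|\le3\|s\|$ and $\|w\|\,\|b\|\le3\|s\|^2$.
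\end{lemma}

\begin{proof}
The vectors $e,Ce,\dots,C^\tau e$ are linearly independent. Otherwise, cancelling the lowest power of $C$ in a linear relation would give $e\in V$, and hence $f=0$. So there are a unique $a\in V$ and a unique linear map $Z:V\to V$ with
\[
C^{-1}v=\ip{a}{v}\,e+Zv\qquad(v\in V).
\]
We have $\ip{a}{Ce}=1$, so $a\neq0$. The map $Z$ sends $Ce$ to $0$ and $C^ie$ to $C^{i-1}e$ for $2\le i\le\tau$, so it is nilpotent. Substituting $e=f+s$ gives
\begin{equation}\label{rank-one}
Gv=Zv+\ip{a}{v}\,s,\qquad C^{-1}v=\ip{a}{v}\,f+Gv .
\end{equation}
Since $\tr Z=0$, we get $\sigma=\ip{a}{s}$.

For $v\in V$, assumption \eqref{hyp} gives $\ip{Gv}{v}=\ip{C^{-1}v}{v}\ge\nu\|v\|^2$. Thus $H=\frac12(G+G^*)$ has $\tau$ eigenvalues, each at least $\nu$, whose sum is $\sigma$. It follows that
\[
\sigma\ge\nu\tau,\qquad \|H\|\le\|H\|_F\le\sigma .
\]

We next bound $G$. From $\tr Z^2=0$ and \eqref{rank-one}, we obtain $\tr G^2=2\ip{a}{Gs}-\sigma^2$. Put $g=\|a\|\,\|s\|$, so that $\sigma\le g$. Then
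\[
\|G\|^2\le\|G\|_F^2=2\|H\|_F^2-\tr G^2\le3\sigma^2-2\ip{a}{Gs}\le3g^2+2g\|G\| .
\]
Hence $\|G\|\le3g$.

Now let $b=a/\|a\|^2$. Then $\|G\|\,\|b\|\le3\|s\|$. As $\ip{a}{b}=1$ and $\ip{a}{s}=\sigma$, the second identity in \eqref{rank-one} gives $C^{-1}b=x$ and $C^{-1}s=z$. The vector $\sigma b$ is the orthogonal projection of $s$ onto the line through $a$. Therefore $\|w\|=\|G(s-\sigma b)\|\le\|G\|\,\|s\|$. Finally, since $b\perp f$, we have $\ip{Cx}{x}=\ip{b}{Gb}=\ip{b}{Hb}\le\sigma\|b\|^2$.
\end{proof}

\begin{lemma}\label{lem-form}
Suppose that $f\ne0$. Let $Q$ be a bounded positive semidefinite self-adjoint operator, and let $R=C^*Q+QC$. Then
\[
\ip{Qe}{e}-\ip{Qf}{f}\ \ge\ \sigma\ip{Rf}{f}-\sigma\ip{Ry}{y}+2\ip{RGs}{x}-12\|Q\|\,\|s\|^2 .
\]
\end{lemma}

\begin{proof}
Since $Cz=s$ and $Cx=b$,
\[
\ip{Rz}{x}=\ip{Qs}{x}+\ip{Qz}{b},\qquad \ip{Rx}{x}=2\ip{Qx}{b}.
\]
Using $z=\sigma x+w$ in the term $\ip{Qz}{b}$, we find
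\[
2\ip{Qs}{x}=2\ip{Rz}{x}-\sigma\ip{Rx}{x}-2\ip{Qw}{b}.
\]
Using $z=\sigma f+Gs$ and $y=x-f$, we find
\[
2\ip{Rz}{x}-\sigma\ip{Rx}{x}=\sigma\ip{Rf}{f}-\sigma\ip{Ry}{y}+2\ip{RGs}{x}.
\]
Also $\ip{Qe}{e}-\ip{Qf}{f}=\ip{Qs}{s}+2\ip{Qs}{x}-2\ip{Qs}{y}$. Together these give the identity
\begin{align*}
\ip{Qe}{e}-\ip{Qf}{f}={}&\sigma\ip{Rf}{f}-\sigma\ip{Ry}{y}+2\ip{RGs}{x}\\
&+\ip{Qs}{s}-2\ip{Qw}{b}-2\ip{Qs}{y}.
\end{align*}
The term $\ip{Qs}{s}$ is nonnegative. By Lemma~\ref{lem-cycle}, each of $|\ip{Qw}{b}|$ and $|\ip{Qs}{y}|$ is at most $3\|Q\|\,\|s\|^2$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm-flow} and~\ref{thm-lyap}}
Let $|v|_C=\ip{Cv}{v}^{1/2}$, which is a seminorm. Define
\[
\delta_t(v)=\|v\|^2-\|S_tv\|^2=2\int_0^t|S_rv|_C^2\,dr,\qquad u_h(v)=\int_0^h\delta_t(v)\,dt .
\]
Each $S_t$ is a contraction. Both $\delta_t(v)$ and the average $u_t(v)/t$ are nondecreasing in $t$ and bounded by $\|v\|^2$.

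\begin{lemma}\label{lem-step}
If $f\ne0$ and $h\ge\sigma$, then
\[
u_h(e)\le u_{h-\sigma}(f)+35h\bigl(\|e\|^2-\|f\|^2\bigr).
\]
\end{lemma}

\begin{proof}
We first estimate $\delta_h(x)$. Since $Cx=b$, we have $S_tx=x-\int_0^tS_rb\,dr$. The triangle and Cauchy-Schwarz inequalities give
\[
|S_tx|_C\le|x|_C+\sqrt t\,\Bigl(\int_0^t|S_rb|_C^2\,dr\Bigr)^{1/2}\le|x|_C+\sqrt{t/2}\,\|b\| .
\]
By \eqref{cycle-bounds}, $|x|_C\le\sqrt h\,\|b\|$. Minkowski's inequality in $L^2(0,h)$ therefore yields
\begin{equation}\label{slow}
\delta_h(x)^{1/2}\le\sqrt{2h}\,|x|_C+\frac{h}{\sqrt2}\|b\|\le\frac{3}{\sqrt2}\,h\|b\| .
\end{equation}

Apply Lemma~\ref{lem-form} to $Q=\int_0^hS_t^*S_t\,dt$. Here $\|Q\|\le h$ and $R=I-S_h^*S_h$. Thus $R$ is positive semidefinite, $\|R\|\le1$, and
\[
\ip{Rv}{v}=\delta_h(v),\qquad u_h(v)=h\|v\|^2-\ip{Qv}{v}.
\]
By Lemma~\ref{lem-cycle}, $\sigma\ip{Ry}{y}\le9h\|s\|^2$. The Cauchy-Schwarz inequality for $R$, together with \eqref{slow} and \eqref{cycle-bounds}, gives
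\[
2|\ip{RGs}{x}|\le2\|G\|\,\|s\|\,\delta_h(x)^{1/2}\le3\sqrt2\,h\,\|G\|\,\|b\|\,\|s\|\le9\sqrt2\,h\|s\|^2 .
\]
Consequently,
\[
u_h(e)-u_h(f)+\sigma\delta_h(f)\le(1+9+9\sqrt2+12)\,h\|s\|^2\le35h\|s\|^2 .
\]
It remains to note that $u_h(f)-\sigma\delta_h(f)\le u_{h-\sigma}(f)$, because $\delta_t(f)$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-flow}]
If $e_k=0$, the claim follows from $u_h(e_0)\le h\|e_0\|^2$. Suppose that $e_k\ne0$. Split the first $k$ iterations into cycles of lengths $\tau_1,\dots,\tau_q$, treating an incomplete last cycle as a shorter cycle. Let $f_0=e_0$, let $f_i\ne0$ be the result of the $i$-th cycle, and let $\sigma_i\ge\nu\tau_i$ be its value of $\sigma$.

Put $h_i=\sigma_{i+1}+\dots+\sigma_q$, so that $h_q=0$ and $\sigma_i\le h_{i-1}\le h_0$. Lemma~\ref{lem-step} gives
\[
u_{h_{i-1}}(f_{i-1})\le u_{h_i}(f_i)+35h_0\bigl(\|f_{i-1}\|^2-\|f_i\|^2\bigr).
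\]
Summing over $i$, we get $u_{h_0}(e_0)\le35h_0(\|e_0\|^2-\|e_k\|^2)$. Since $h_0\ge\nu k$ and $u_t(e_0)/t$ is nondecreasing, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lyap}]
In finite dimensions, \eqref{hyp} makes the symmetric part of $C$ positive definite, so $\|S_t\|$ decays exponentially. In general, the integrability assumption gives $\|S_t\|\to0$. Integrating the derivative of $S_t^*S_t$ then gives $C^*Q+QC=I$.

Put $\chi=\|Q\|$. From $\|v\|^2=2\ip{QCv}{v}$ we get $\|v\|\le2\chi\|Cv\|$, and hence $\|G\|\le2\chi$. Consider a cycle with $f\ne0$, and apply Lemma~\ref{lem-form} with $R=I$. Since $Gs=w+\sigma y$ is orthogonal to $f$,
\[
-\sigma\|y\|^2+2\ip{Gs}{x}=\sigma\|y\|^2+2\ip{w}{y}\ge-6\|G\|\,\|s\|^2\ge-12\chi\|s\|^2 .
\]
Therefore $\ip{Qe}{e}-\ip{Qf}{f}\ge\sigma\|f\|^2-24\chi\|s\|^2$. Define
\begin{equation}\label{potential}
\Phi(v)=\ip{Qv}{v}+24\chi\|v\|^2,\qquad\text{so that}\quad 24\chi\|v\|^2\le\Phi(v)\le25\chi\|v\|^2 .
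\end{equation}
We have shown that $\Phi(e)\ge\Phi(f)+\sigma\|f\|^2$. Hence
\begin{equation}\label{decay}
\Phi(f)\le\Bigl(1+\frac{\nu\tau}{25\chi}\Bigr)^{-1}\Phi(e).
\end{equation}
This also holds if $f=0$. Multiplying \eqref{decay} over the cycles and using \eqref{potential} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}, Lemma~\ref{lem-krylov} and Theorem~\ref{thm-main}}

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{half}, assumption \eqref{hyp} holds with $\nu=1/2$. We have $S_t=\sum_{i\ge0}\kappa_i(t)T^i$ with the Poisson weights $\kappa_i(t)=\exp(-t)t^i/i!$. These satisfy $\sum_i\kappa_i(t)=1$ and $\int_0^\infty\kappa_i(t)\,dt=1$. By convexity,
\begin{equation}\label{poisson}
\|S_tv\|^2\le\sum_{i\ge0}\kappa_i(t)\|T^iv\|^2 .
\end{equation}

(a) Since $\|T^iv\|$ is nonincreasing in $i$, \eqref{poisson} gives
\[
\delta_t(e_0)\ge\Bigl(1-\sum_{i<j}\kappa_i(t)\Bigr)\bigl(\|e_0\|^2-\|T^je_0\|^2\bigr).
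\]
Integrating, we obtain $u_h(e_0)\ge(h-j)(\|e_0\|^2-\|T^je_0\|^2)$. Now apply Theorem~\ref{thm-flow} with $h=k/2$.

(b) We have $\|T^i\|\le2^{-\lfloor i/N\rfloor}$. By \eqref{poisson},
\[
\chi\le\int_0^\infty\|S_t\|^2dt\le\sum_{i\ge0}\|T^i\|^2\le\frac43N .
\]
We claim that every cycle satisfies $\Phi(f)\le\exp(-\tau/(68N))\Phi(e)$. If $\tau<N$, this follows from \eqref{decay}, because
\[
\ln\Bigl(1+\frac{3\tau}{200N}\Bigr)\ge\frac{3\tau}{203N}\ge\frac{\tau}{68N}.
\]
If $\tau\ge N$, we use $T^\tau e\in e+V$, which gives $\|f\|\le\|T^\tau e\|$. By \eqref{potential},
\[
\Phi(f)\le\frac{25}{24}\,4^{-\lfloor\tau/N\rfloor}\Phi(e)\le3^{-\lfloor\tau/N\rfloor}\Phi(e)\le\exp\Bigl(-\frac{\tau}{2N}\Bigr)\Phi(e).
\]
This proves the claim. Multiplying over the cycles and using \eqref{potential} gives \eqref{rate}.

(c) If there is a last restart time $k_i$, then $\|e_k\|\le\|T^{k-k_i}e_{k_i}\|\to0$. Otherwise, let $\Lambda$ be the limit of the nonincreasing sequence $\|e_k\|^2$. Apply (a) to the run that begins at $e_{k_i}$, and let first $k$ and then $j$ tend to infinity. This gives $\|e_{k_i}\|^2-\Lambda\ge\|e_{k_i}\|^2/35$. Letting $i\to\infty$ shows that $\Lambda=0$.
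\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-krylov} and Theorem~\ref{thm-main}]
It suffices to prove the lemma for the first cycle. Let $V_j=\spn\{Ce_0,\dots,C^je_0\}$, with $V_0=\{0\}$. Suppose that $\aff\{e_0,\dots,e_j\}=e_0+V_j$ and that $e_j$ has least norm in this set. This holds for $j=0$. If $e_j=0$, nothing remains to prove.

Otherwise $\|Te_j\|<\|e_j\|$, so $Te_j=e_j-Ce_j$ lies in $e_0+V_{j+1}$ but not in $e_0+V_j$. As $\dim V_{j+1}\le\dim V_j+1$, the errors in the search space of \eqref{search} form exactly $e_0+V_{j+1}$. Its element of least norm is $e_{j+1}$, which lies outside $e_0+V_j$ because $\|e_{j+1}\|<\|e_j\|$. This completes the induction and proves the lemma.

Since $\|T\|<1$ on $\HH$, Theorem~\ref{thm-main} now follows from Corollary~\ref{cor}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop-sharp}}
We use a simple case of the known description of products of orthogonal projections; see \cite{Oik}.

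\begin{lemma}\label{lem-realize}
If $M\in\RR^{d\times d}$ and $\|M\|<1$, then $M\oplus0$ is the IS epoch operator of a matrix system in $\RR^{2d}$ with a unique solution.
\end{lemma}

\begin{proof}
Choose $q\ge2$ with $c:=\cos^{2q}(\pi/(2q))\ge\|M\|$. By the polar decomposition, $M=cUK$, where $U$ is orthogonal and $K$ is symmetric with spectrum in $[0,1]$. Let $E=\RR^d\oplus0$, and let $\phi_i=i\pi/(2q)$.

Project successively onto $E$, onto $\{(K^{1/2}v,(I-K)^{1/2}v):v\in\RR^d\}$, and onto $E$. The product is $K\oplus0$. Next project onto $\{(v\cos\phi_i,v\sin\phi_i):v\in\RR^d\}$ for $i=1,\dots,q$. This maps $(v,0)$ to $\sqrt c\,(0,v)$. Then project onto $\{(Uv\sin\phi_i,v\cos\phi_i):v\in\RR^d\}$ for $i=1,\dots,q$. This maps $(0,v)$ to $\sqrt c\,(Uv,0)$. The whole product is $M\oplus0$.

Each of these projections is a product of $d$ projections onto hyperplanes with orthonormal normals. Take all these normals, in order, as the rows of the matrix. Its kernel is trivial because $\|M\oplus0\|<1$.
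\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-sharp}]
In each case we analyze \eqref{gmres} for a contraction $T$ of norm $1$. We then replace $T$ by $\rho T$, with $\rho<1$ close to $1$, and apply Lemma~\ref{lem-realize}. The finitely many projections involved depend continuously on $\rho$, because they are onto spans of linearly independent vectors. The assertions about the plain method are preserved as well.

(a) Let $T$ be the shift on $\RR^N$. The halving time of $\rho T$ is $N$ if $\rho^{N-1}>1/2$. Put $q=N/\tau$ and $\alpha_i=\sin(\pi i/q)$, so that $\alpha_0=\alpha_q=0$. Divide the coordinates into $q$ consecutive blocks of length $\tau$, and let $e_0$ equal $\alpha_i$ on block $i$.

For $0\le j<\tau$, the vector $T^jCe_0$ has the entry $\alpha_i-\alpha_{i-1}$ in position $j+1$ of block $i$, and vanishes elsewhere. These $\tau$ vectors are an orthogonal basis of $V=\spn\{Ce_0,\dots,C^\tau e_0\}$. Each has squared norm
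\[
D=\sum_{i=1}^q(\alpha_i-\alpha_{i-1})^2=4\sin^2\frac{\pi}{2q}\,\sum_{i=1}^q\alpha_i^2
\]
and inner product $D/2$ with $e_0$. So the projection of $e_0$ onto $V$ has squared norm $\tau D/4=\sin^2(\pi/(2q))\|e_0\|^2$. For all restart times we have $e_\tau\in e_0+V$, and the claim follows.

(b) Let $T$ be the shift on $\RR^L$ with $L=\lfloor\theta k\rfloor$, and let $q=\lceil k^{3/4}\rceil<L$. Let $e_0$ be the unit vector whose $i$-th entry is proportional to $\sin(\pi i/(q+1))$ for $i\le q$ and is zero otherwise. Then $T^Le_0=0$, $\|Ce_0\|\le\pi/q$ and $\|C^{-1}\|\le L$. By \eqref{half}, the iteration is
\[
e_{i+1}=(I-t_iC)e_i,\qquad t_i=\frac{\ip{Ce_i}{e_i}}{\|Ce_i\|^2}=\frac12+\frac{(e_i)_L^2}{2\|Ce_i\|^2}.
\]
Fix $\theta'\in(1/2,\theta)$. We show by induction that $t_i\le\theta'$ for all $i<k$, provided that $k$ is large.

Suppose that $t_0,\dots,t_{i-1}\le\theta'$, where $i\le k$. Then $e_i$ is the expectation of $T^Je_0$, where $J$ is a sum of independent Bernoulli variables with means $t_0,\dots,t_{i-1}$. Each $I-t_lC$ with $l<i$ is a contraction that commutes with $C$, so $\|Ce_l\|\le\pi/q$ for $l\le i$. Step $l$ removes $t_l^2\|Ce_l\|^2$ from the squared norm. Therefore
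\begin{equation}\label{little}
\|e_i\|^2\ge1-\pi^2k^{-1/2}.
\end{equation}
For large $k$ this gives $\|Ce_i\|\ge1/(2L)$. By Hoeffding's inequality, again for large $k$,
\[
|(e_i)_L|\le\Pr(J\ge L-q)\le\exp\bigl(-(\theta-\theta')^2k/2\bigr).
\]
Hence $t_i\le\frac12+2L^2\exp(-(\theta-\theta')^2k)\le\theta'$, which completes the induction. The claim follows from \eqref{little} with $i=k$.

(c) Let $\beta=1/(\eta L)$, and let $U$ be a rotation of $\RR^2$ with $\|I-U\|=\beta$. Take $T=(1-1/L)\oplus U$ and $e_0=(1,v)$ with $\|v\|=\eta$. Then $\|T^je_0\|^2\le\exp(-2j/L)+\eta^2$, which gives the assertion about the plain method.

A step with parameter $t$ multiplies the squared norm of the $\RR^2$ component by
\[
1+t(t-1)\beta^2\ge1-\beta^2/4 .
\]
Since $\ip{Ce_0}{e_0}=1/L+1/(2L^2)$ and $\|Ce_0\|^2=2/L^2$, the first step has $t_0=L/2+1/4$. After it, that component has squared norm $\eta^2+t_0(t_0-1)/L^2$, which is at least $1/4$ for large $L$. For $1\le k\le\beta^{-2}=\eta^2L^2$, we conclude that
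\[
\|e_k\|^2\ge\frac14\Bigl(1-\frac{k\beta^2}{4}\Bigr)\ge\frac3{16}>\frac19\|e_0\|^2 .\qedhere
\]
\end{proof}

\end{document}
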